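# Tight Quantile Bounds for Metrical Task Systems on Hierarchically Separated Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem of combining expert advice, the $\ln n$ in the loss bound drops to $\ln(n/m)$ if the learner need only match the average of the best $m$ experts. We ask what becomes of this *quantile bound* in the Metrical Task System (MTS) problem. The benchmark is the average cost of $m$ off-line processes that move freely among the $n$ states but never share one. One might expect a competitive ratio depending only on $n/m$. We show that this is false, and we determine the worst-case ratio on hierarchically separated trees (HSTs). Our contributions are:

- A randomized algorithm with $r$-unfair competitive ratio $1+O\big(\sqrt{\log n\,\log(en/m)}\,/\,r\big)$ on every $n$-leaf HST. On an arbitrary metric the second term grows by a factor $O(\log n)$.
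- A matching lower bound on the complete binary HST, for all $m\le n/2$ and $r\ge1$. For $r=1$ it extends to all $m\le n-\sqrt n$.
- As a consequence, for all $k\ge h\ge2$, a finite HST on which every randomized $k$-server algorithm has competitive ratio $\Omega(\sqrt{\log h})$ against only $h$ off-line servers. The best earlier bound we know of is $\Omega(\log\log h)$.

For arbitrary metrics our upper and lower bounds do not match.

**Keywords:** On-line learning, Metrical task systems, Quantile bounds, Unfair competitive ratio, Resource augmentation

## 1. Introduction

Blum and Burch [8] showed that guarantees from on-line learning can be carried into the MTS problem. On the uniform metric, a weight-sharing algorithm pays nearly the off-line cost for processing tasks, and loses a logarithmic factor only on off-line movement. Such *finely competitive* bounds are now known on all HSTs [13].

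Learning theory offers a further guarantee: the number of experts is irrelevant if a fixed fraction of them are good [12, 16]. This paper asks whether that guarantee also survives movement costs. Two scenarios show what is at stake.

*Scenario 1 (migration in a large network).* A process migrates among $n$ machines, which are grouped into racks, rooms and sites. The usual competitive ratio compares it with one clairvoyant process, which may profit from a single idle machine among millions. A more forgiving benchmark is a clairvoyant pool of processes that must fill a tenth of the machines at all times. Can our process come within a constant factor of the average member of the pool? What if the pool must fill 99% of the machines?

*Scenario 2 (buying more servers).* An on-line algorithm serves requests with $k$ mobile servers and is compared with an off-line algorithm that has only $h$. For paging, $k=2h$ gives a constant ratio [17]. For general metrics no value of $k$ does, but the known lower bound grows only as $\log\log h$ [6]. Is the ratio really that close to constant?

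The scenarios are related, since the points without an off-line server behave like the pool.

For Scenario 1 the answer is no. Against a pool of any fixed density strictly between 0 and 1, the worst-case ratio on HSTs is $\Theta(\sqrt{\log n})$. More generally, against a pool of $m\le n/2$ processes whose movement is charged $r\ge1$ times the on-line rate, it is

$$
1+\Theta\!\left(\frac{\sqrt{\log n\cdot\log (n/m)}}{r}\right). \tag{1}
$$

(Our lower bounds are stated for $n$ a power of two.) The numerator is the geometric mean of the classical $\log n$ and the learning-theoretic $\log(n/m)$. For Scenario 2, the same construction gives the lower bound $\Omega(\sqrt{\log h})$, however large $k$ is.

The square root has a simple source. A pool of density $m/n$ has only $\log(n/m)$ bits of freedom. On a tree of height $H$, it can spend them by leaning toward the better child at every level, each time by about $\sqrt{\log(n/m)/H}$. The information used is quadratic in the lean, while the gain is linear.

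Section 2 gives definitions and discusses earlier work. Section 3 proves the lower bounds by turning monotone Boolean functions into off-line strategies. Section 4 presents the matching algorithm, and Section 5 summarizes what remains open.

## 2. Definitions

### 2.1. The MTS problem and teams

An MTS has $n\ge2$ states with a metric $d$. At time $t$ the algorithm sees a cost vector $\ell_t\in[0,\infty)^n$, chooses a state $x_t$, and pays $d(x_{t-1},x_t)+\ell_t(x_t)$. The adversary is oblivious. A randomized algorithm can therefore be described by a sequence of probability distributions, with transportation distance as its movement cost.

An *$m$-team* is a collection of $m$ off-line paths that occupy distinct states at every time. Its starting positions are free. Let $S$ be the average processing cost of its members and $M$ their average movement cost. An algorithm has *$r$-unfair ratio $a$ against $m$-teams* if, for some constant $b$, every task sequence and every $m$-team satisfy

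$$
\mathbf E[\mathit{cost}]\le a\,(S+rM)+b .
$$

For $m=1$ this is the $r$-unfair competitive ratio used in [8]. For $m=r=1$ it is the ordinary competitive ratio.

### 2.2. Trees

An *HST* is a rooted tree whose leaves are the states. The edges from a node to its children have equal length, and lengths fall by a factor of at least 2 with each step down. Distance is path length.

In any tree, write $w_v$ for the length of the edge above $v$, and $p(v)$ for the probability that a distribution $p$ places under $v$. Moving from $p$ to $p'$ costs $\sum_v w_v|p(v)-p'(v)|$.

We use one outside theorem, and only for Corollary 2. Every $n$-point metric embeds into a random HST so that no distance shrinks and each distance grows by an expected factor $O(\log n)$ [15].

### 2.3. Comparison with earlier work

*The case $m=1$.* The MTS problem is due to Borodin, Linial and Saks [9]. Bartal *et al* [4] and Blum and Burch [8] gave finely competitive algorithms for the uniform metric, and Bansal, Buchbinder and Naor [2] gave one for HSTs. Bubeck *et al* [11] obtained the ratio $O(\log n)$ on HSTs. Coester and Lee [13] obtained the optimal fine version, which gives the upper bound in (1) for $m=1$. For arbitrary metrics the worst-case ratio is $\Theta(\log^2 n)$ [10, 11]. These upper bounds do not improve as $m$ grows. Cosson and Massoulié [14] study teams of agents, but on the on-line side.

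*Weak adversaries.* Extra servers give a constant ratio for paging [17] and weighted paging [18], and sufficiently many do so on trees of bounded depth [3]. Bieńkowski *et al* [6] proved the $\Omega(\log\log h)$ lower bound, for randomized algorithms and every $k$.

*Techniques.* Several lower bounds exploit random fluctuations between subtrees [5, 7, 10], with a single off-line player who moves to the luckier subtree. We use the same fluctuations, but let a monotone function of all the levels decide which states to occupy.

Our algorithm follows the recursive pattern of [4], with a mirror-descent rule at each node as in [13], and it uses the tree balancing of [1]. Its new ingredient is to compare linear on-line costs with slightly *convex* off-line costs.

## 3. Lower bounds

Let $B_H$ be the complete binary tree of height $H$, with $n=2^H$ leaves. The edge above a node of height $j$ has length $2^{j-1}$. Thus two leaves whose lowest common ancestor has height $j$ are at distance $2^j-1$.

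### 3.1. Bursts

A *request* at leaf $x$ is the task that costs 1 at $x$ and 0 elsewhere. A *burst* at a leaf is one request there. A burst at an internal node $v$ consists of four successive bursts, each at a child of $v$ chosen independently and uniformly. We call these the *choices of $v$*. A burst at height $j$ contains $4^j$ requests.

The input is a long sequence of bursts at the root, with $T$ requests in all. On this input, moving does not help an on-line algorithm.

**Lemma 1** *Every on-line MTS algorithm has expected cost at least $T/n$. Every on-line $k$-server algorithm has expected cost at least $T(1-k/n)$.*

**Proof:** We may fix the algorithm's coins. Let $\mathbf E_t$ denote expectation given all choices made up to and including request $t$. Let $g_t(x)$ be the $\mathbf E_t$-expected number of requests at $x$ at times $t,\dots,T$, and put $g_{T+1}=0$. Then $g_t=\ell_t+\mathbf E_t\,g_{t+1}$.

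Let $v_j$ be the ancestor of height $j$ of request $t$. The request itself contributes 1 to $g_t(v_0)$. For $j\ge1$, the burst at $v_j$ has at most three sub-bursts not yet begun. They contribute the same amount to each leaf under $v_j$, and this amount is at most $3\cdot4^{j-1}/2^j\le2^j$. Later root bursts contribute equally to all leaves. So if the lowest common ancestor of $x$ and $y$ has height $j$,

$$
|g_t(x)-g_t(y)|\le\sum_{i<j}2^i=d(x,y).
$$

The MTS algorithm's cost at time $t$ is therefore at least

$$
g_t(x_{t-1})-g_t(x_t)+\ell_t(x_t)=g_t(x_{t-1})-\mathbf E_t\,g_{t+1}(x_t).
$$

In expectation these terms telescope to $\mathbf E\,g_1(x_0)=T/n$.

For a server configuration $X$, let $g_t(X)$ be the sum of $g_t$ over the servers. Since $X_t$ covers request $t$, the cost at time $t$ is at least

$$
g_t(X_t)-g_t(X_{t-1})\ge1+\mathbf E_t\,g_{t+1}(X_t)-g_t(X_{t-1}).
$$

These terms telescope to $T-kT/n$. ∎

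### 3.2. Teams from monotone functions

For odd $\nu$, let $b(\nu)$ be the probability that $\nu-1$ fair coins split evenly. We have $b(1)=1$, $b(\nu)\ge1/\sqrt{2\nu}$, and $b(\nu)\to0$. Call these numbers *admissible*. Consecutive ones differ by a factor of at most 2, so any $b\in(0,1]$ can be rounded up to an admissible number that is at most $2b$.

A *rule* on $H$ coordinates is a monotone function $f:\{0,1\}^H\to\{0,1\}$ together with admissible *biases* $b_1,\dots,b_H$. Let $A_i$ be the expectation of $f$ on independent bits, where bit $j$ equals 1 with probability $(1-b_j)/2$ for $j\le i$ and with probability $1/2$ for $j>i$. We call $A_0$ the *density* of the rule, $A_H$ its *residue*, and

$$
P=\sum_{i=1}^H b_i\,(A_{i-1}-A_i)
$$

its *price*.

**Lemma 2** *A rule gives a team of $nA_0$ members on $B_H$. The members' total expected processing cost is $A_HT$, and their total expected movement cost is at most $8PT$.*

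**Proof:** Write $b_i=b(\nu_i)$. Give each node $v$ of depth $i-1$ its own two-sided infinite sequence of independent uniform children. Over the whole input, the choices of $v$ are entries $1,2,\dots$ of this sequence. Cut the sequence into windows of length $\nu_i$, with an independent uniform offset.

At any moment, the *quiet* child of $v$ is the one that occurs less often in the window containing $v$'s latest choice. Before the first choice, use entry 0.

Label each leaf by a string in $\{0,1\}^H$, whose $i$th bit is 1 if the leaf's ancestor of depth $i$ is a quiet child. At every moment this labeling is a bijection. The team occupies the leaves whose labels satisfy $f=1$. When several nodes make choices before the same request, we update the labels from the top down.

Fix a request, and condition on the sequences and offsets at depths below $i-1$, that is, at depths $0,\dots,i-2$. This determines the request's ancestor $v$ of depth $i-1$ and the index of $v$'s current choice. That choice is the quiet child with probability $(1-b_i)/2$, and it opens a new window with probability $1/\nu_i$. The bits of the requested leaf are therefore independent with the prescribed biases, and the expected processing cost per request is $A_H$.

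Labels change only when a window opens. Suppose the quiet child of $v$ changes. Let $j=H-i+1$ be the height of $v$, and let $z$ be the $i-1$ bits on the path to $v$. By monotonicity, one child's subtree only loses team states and the other only gains them. In each the number is

$$
2^{j-1}\,\mathbf E_y\big[f(z,1,y)-f(z,0,y)\big],
$$

where $y$ is uniform. We move that many members across, each a distance less than $2^j$.

Given that $v$'s choice opens a window, $z$ still has the biased product distribution. Averaged over this distribution, the expectation above equals $2(A_{i-1}-A_i)/b_i$. (This is the one-coordinate form of the Margulis–Russo formula.)

There is one choice at height $j$ for every $4^{j-1}$ requests. Since $1/\nu_i\le2b_i^2$, the expected movement per request at this level is at most

$$
\frac{2^{2j-1}}{4^{j-1}\,\nu_i}\cdot\frac{2(A_{i-1}-A_i)}{b_i}\le8b_i(A_{i-1}-A_i).
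$$

Summing over $i$ completes the proof. ∎

The $m$ cheapest members of a larger team form an $m$-team whose average cost is no greater. Letting $T\to\infty$ in Lemmas 1 and 2 gives the following.

**Corollary 1** *If a rule has density $A_0\ge m/n$, then every algorithm on $B_H$ has $r$-unfair ratio at least $A_0/(A_H+8rP)$ against $m$-teams.*

### 3.3. Choosing the rule

We want a function whose expectation collapses under small biases. Majority is the basic example. Let $F_q(b)$ be the probability that the majority of $q$ bits is 1, where $q$ is odd and each bit has bias $b$. For $b^2q\le1$,

$$
-F_q'(b)=\frac q2\,b(q)\,(1-b^2)^{(q-1)/2}\ge\frac{\sqrt q}{6}.
$$

Since $F_q$ is decreasing, every $b\in[0,1]$ satisfies

$$
F_q(b)\le\frac12\left(1-\frac{\min\{b\sqrt q,1\}}3\right). \tag{2}
$$

**Lemma 3** *Let $0<\mu\le L$ be reals with $\mu L\ge512$. There is a rule on at most $L$ coordinates with density at least $2^{-\mu}$, residue at most a quarter of its density, and all biases $O(1/\sqrt{\mu L})$.*

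**Proof:** Rounding biases up can only lower the residue, so we may ignore admissibility.

*Case 1: $\mu\le10$.* Take $q=\lfloor L\rfloor$ and $s=2\sqrt{q/\mu}$. Let $f=1$ when at least $q/2-s$ of the $q$ bits are 1. By Chebyshev's inequality the density is at least $1-\mu/16\ge\max\{2^{-\mu},3/8\}$.

Give every bit the bias $8s/q=16/\sqrt{\mu q}\le1$. The mean number of ones falls by $4s$. By Chebyshev's inequality again, the residue is at most $\mu/144<3/32$.

*Case 2: $\mu>10$.* Let $k=\lfloor\mu\rfloor$, and let $q$ be the largest odd integer at most $L/k$, so $q\ge L/(3k)$. Let $f$ be the AND of $k$ majorities on disjoint sets of $q$ bits. Its density is $2^{-k}$. Give every bit the bias $6/(k\sqrt q)$. By (2), the residue is at most $2^{-k}(1-2/k)^k\le2^{-k}/4$. ∎

Rules can be stacked. Place a rule with density, residue and price $(A,E,P)$ above a rule with parameters $(A',E',P')$, so that its coordinates come first. The definitions give the following.

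- Their AND has density $AA'$, residue $EE'$, and price $PA'+EP'$. Its ratio of price to density is $P/A+(E/A)(P'/A')$.
- If $E=E'=0$, their OR has density $1-(1-A)(1-A')$, residue 0, and price $(1-A')P+P'$.

The ratio of price to density never exceeds the largest bias. Adding coordinates that $f$ ignores changes none of the three parameters.

**Lemma 4** *For an integer $L$ and a real $\mu$ with $1\le\mu\le L$, there is a rule on $L$ coordinates with density $A_0\ge2^{-\mu}$, residue 0, and price $O(A_0/\sqrt{\mu L})$.*

**Proof:** If $\mu L<16\cdot512$, use a single bit with bias 1.

Otherwise, apply Lemma 3 with parameters $\mu/2^{i+1}$ and $L/2^{i+1}$ for $i=1,\dots,I$, where $I$ is the last index at which their product is at least 512. Stack these rules by AND, with $i=1$ on top. At the bottom add one more factor, the OR of two bits with bias 1. This factor has density $3/4$ and residue 0.

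The stack uses at most $L/2+2\le L$ coordinates. Its density is at least $\frac34\,2^{-\mu/2}\ge2^{-\mu}$, and its residue is 0. Its ratio of price to density is at most

$$
\sum_{i=1}^I4^{-(i-1)}\,O\!\left(\frac{2^{i}}{\sqrt{\mu L}}\right)+4^{-I}.
$$

Since $4^{-I}=O(1/(\mu L))$, this is $O(1/\sqrt{\mu L})$. ∎

**Lemma 5** *For integers $L\ge1$ and $H\ge2L$, there is a rule on $H$ coordinates whose function has at most $2^L$ zeros, with residue 0 and price $O(1/\sqrt L)$.*

**Proof:** Put $L_i=\lceil L/2^i\rceil$. The first $\lceil\log_2L\rceil$ of these numbers sum to at most $2L$, and the rest equal 1. So $L_1+\dots+L_s=H$ for some $s$.

For each $i\le s$, take the rule of Lemma 4 on $L_i$ coordinates with $\mu=1$. Stack these by OR, with $i=1$ at the bottom. Each has density at least $1/2$, so the number of zeros is at most $2^{H-s}$. Also $H-s=\sum_i(L_i-1)\le L$. The residue is 0, and the price is at most

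$$
\sum_i2^{-(i-1)}\,O\big(2^{i/2}/\sqrt L\big)=O(1/\sqrt L). \qquad ∎
$$

### 3.4. Consequences

**Theorem 1** *Let $n=2^H$. For $1\le m\le n/2$ and $r\ge1$, every randomized algorithm on $B_H$ has $r$-unfair ratio*

$$
1+\Omega\!\left(\frac{\sqrt{\log n\,\log(n/m)}}r\right)
$$

*against $m$-teams. For $n/2<m\le n-\sqrt n$ and $r=1$, the ratio is $\Omega(\sqrt{\log n})$.*

**Proof:** Let $m\le n/2$ and $k=\lfloor\log_2(n/m)\rfloor$. Lemma 4 with $\mu=k$ and $L=H$, together with Corollary 1, gives the lower bound $\Omega(\sqrt{kH}/r)$.

For large $r$ we need a second rule. Take the AND of $k$ majorities of $q$ bits, where $q$ is the largest odd integer at most $H/k$. Give all bits one admissible bias $b\in[1/(32r),1/(16r)]$. Then

$$
A_H+8rP\le A_0-\tfrac12(A_0-A_H).
$$

By (2), $A_H/A_0\le\exp(-\min\{bk\sqrt q,1\}/3)$. Since $k\sqrt q\ge\sqrt{kH/3}$, Corollary 1 gives the lower bound $1+\Omega(\min\{\sqrt{kH}/r,1\})$. The larger of our two bounds is $1+\Omega(\sqrt{kH}/r)$.

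For the last statement, apply Corollary 1 to the rule of Lemma 5 with $L=\lfloor H/2\rfloor$. ∎

**Theorem 2** *For all $k\ge h\ge2$ there is a finite HST on which every randomized $k$-server algorithm has competitive ratio $\Omega(\sqrt{\log h})$ against the off-line optimum with $h$ servers.*

**Proof:** Let $L=\lfloor\log_2h\rfloor$, and choose $H\ge2L$ with $2^H\ge2k$. By Lemma 1, the expected on-line cost on $B_H$ is at least $T/2$.

Take the team given by Lemmas 2 and 5. Keep an off-line server on each of the at most $2^L\le h$ leaves outside the team. Whenever a member moves from $x$ to $y$, move the server from $y$ to $x$. The residue is 0, so every request finds a server in place. The expected off-line cost is $O(T/\sqrt L)$, plus a constant for the initial placement. ∎

## 4. A matching algorithm

**Theorem 3** *For every $n$-leaf HST, every $1\le m\le n$ and every $0<\epsilon\le1/2$, there is a randomized algorithm such that, for every task sequence and every $m$-team,*

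$$
\mathbf E[\mathit{cost}]\le(1+O(\epsilon))\,S+O\!\left(\frac{\sqrt{\ln(en)\ln(en/m)}}{\epsilon}\right)M+b .
$$

*The constant $b$ depends only on the tree, $m$ and $\epsilon$.*

The proof treats the team as a sequence of distributions $\rho_t$ with $\rho_t(x)\le1/m$. It applies to every such sequence. Throughout, let

$$
K=\frac nm,\qquad\alpha=\frac{\epsilon}{\ln(eK)},\qquad\beta=\frac{\epsilon}{\ln(en)},\qquad Q=\frac1{\sqrt{\alpha\beta}}.
$$

Then $\beta\le\alpha\le1/2$, and both $K^\alpha$ and $n^\beta$ are at most $e^\epsilon\le2$.

The team's density relative to the uniform distribution is at most $K$. Raising this density to the power $1+\alpha$ therefore increases the team's processing cost by a factor of at most $e^\epsilon$. In return we gain a convexity gap at every node where the distribution is unbalanced. The algorithm spends this gap on movement, so it learns slowly near balance and quickly away from it.

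### 4.1. Balancing the tree

At the root, contract the edges leading to all descendants that hold more than half of its leaves. These edges form a path. Repeat the operation at each of the new children.

Now every child holds at most half of its parent's leaves, so the depth $D$ is at most $\log_2n$. Edge lengths still fall by a factor of at least 2 with each step down, although siblings may have different lengths.

At most one edge directly below any original node is contracted. So one of the two top edges of each leaf-to-leaf path survives, and no distance shrinks by more than a factor of 4. Multiply all lengths by 4. The new distances lie between $d$ and $4d$, and it suffices to prove Theorem 3 on this tree.

Let $\pi_v$ be the fraction of the leaves that lie under $v$. For a child $c$ of $v$, let $\theta_c=\pi_c/\pi_v\le1/2$.

### 4.2. One node

Fix an internal node. For each child $c$ and each $x\ge0$, define

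$$
G_c(x)=\theta_c^{-\beta}x^{1+\alpha},\qquad Y(x)=1+(1+\alpha)(x-1),\qquad\sigma_c=G_c-Y .
$$

The line $Y$ is tangent to $x^{1+\alpha}$ at 1, so the *slack* $\sigma_c$ is positive. Define a strictly convex function $\psi_c$ by

$$
\psi_c(0)=\psi_c'(0)=0,\qquad\psi_c''=16\,w_c\,G_c'/\sigma_c .
$$

Let $\kappa=4DK/\epsilon^2$, and let

$$
Z=\Big\{z:\ 0\le z_c\le\kappa,\ \ \sum_c\theta_cz_c\ge1\Big\}.
$$

*Algorithm* Slack *(one step).* The node keeps a vector $z\in Z$ and a distribution $p$ on its children with $p_c\le\theta_cY(z_c)_+$. Initially $z_c=1$ and $p_c=\theta_c$. Given costs $\gamma_c\ge0$ for the children, it replaces $z$ by

$$
z'=\arg\min_{x\in Z}\ \sum_c\theta_c\big[\gamma_cG_c(x_c)+\psi_c(x_c)-\psi_c'(z_c)\,x_c\big].
$$

It removes from each $p_c$ any excess over the new cap $\theta_cY(z'_c)_+$, and gives this probability to children that have room. Call the result $p'$. The *removal charge* of the step is $4w_c$ per unit removed from $c$.

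There is always enough room, because $\sum_c\theta_cY(z'_c)\ge1$.

For the analysis, define

$$
\Phi(y,z)=\sum_c\theta_c\big[(z_c-y_c)\psi_c'(z_c)-\psi_c(z_c)\big].
$$

Up to a term depending only on $y$, this is the Bregman divergence of $\sum_c\theta_c\psi_c$.

**Lemma 6** *A step preserves the equality $\sum_c\theta_cz_c=1$. If all $\gamma_c$ are below a positive threshold depending only on the node and the parameters, then for every $y\in Z$,*

$$
\sum_cp'_c\gamma_c+\text{removal charge}\ \le\ \sum_c\theta_c\gamma_cG_c(y_c)+\Phi(y,z)-\Phi(y,z').
$$

**Proof:** Let $\zeta\ge0$ be the Lagrange multiplier of the constraint $\sum_c\theta_cx_c\ge1$. The optimality conditions say that

$$
\gamma_cG_c'(z_c')+\psi_c'(z_c')-\psi_c'(z_c)
$$

is at least $\zeta$ when $z'_c<\kappa$, and at most $\zeta$ when $z'_c>0$. If the constraint were slack at $z'$, then $\zeta=0$ and no coordinate could increase. This contradicts $\sum_c\theta_cz_c=1$ and proves the first claim.

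Suppose $z'_c<z_c$. Then $\psi_c'(z_c)-\psi_c'(z'_c)\le\gamma_cG_c'(z'_c)$. The left side is positive, so $G_c'(z'_c)>0$. Since $G_c'$ is increasing, the definition of $\psi_c''$ gives

$$
z_c-z_c'\le\frac{\gamma_c}{16w_c}\,\max_{[z_c',z_c]}\sigma_c . \tag{3}
$$

In particular, decreases are uniformly small when the costs are small.

Probability is removed from $c$ only if $z'_c<z_c$ and $Y(z_c)>0$. The continuous functions $\sigma_c$ and $G_c-Y_+$ agree and are positive on the compact set $\{x\in[0,\kappa]:Y(x)\ge0\}$. So for small enough costs, whenever there is a removal, the maximum in (3) is at most $2\big(G_c(z_c')-Y(z_c')_+\big)$.

The amount removed is at most $2\theta_c(z_c-z'_c)$. By (3), its charge is at most

$$
\theta_c\gamma_c\big(G_c(z_c')-Y(z_c')_+\big).
$$

Since $p'_c\le\theta_cY(z'_c)_+$, the left side of the lemma is at most $\sum_c\theta_c\gamma_cG_c(z_c')$.

Finally, optimality of $z'$ and convexity of $G_c$ and $\psi_c$ give

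$$
\sum_c\theta_c\gamma_c\big(G_c(z_c')-G_c(y_c)\big)
\le\sum_c\theta_c\big(\psi_c'(z_c')-\psi_c'(z_c)\big)(y_c-z_c')
\le\Phi(y,z)-\Phi(y,z'). \qquad ∎
$$

The next lemma is where the square root enters.

**Lemma 7** *At all times, $0\le\psi_c'(z_c)\le O(Q)\,w_c$.*

**Proof:** By Lemma 6, $z_c\le\min\{\kappa,1/\theta_c\}$. Since $G_c'=\sigma_c'+1+\alpha$,

$$
\frac{\psi_c'(z_c)}{16w_c}=\ln\frac{\sigma_c(z_c)}{\sigma_c(0)}+(1+\alpha)\int_0^{z_c}\frac{dx}{\sigma_c(x)} .
$$

We have $\sigma_c(0)=\alpha$ and $\sigma_c(z_c)\le3\kappa^2$. The first term is therefore at most $O\big(\ln(eK)+\ln(\ln(en)/\epsilon)\big)=O(Q)$.

For the integral, put $\eta=\ln(1/\theta_c)\ge\ln2$. From $e^s\ge1+s$ we get

$$
\sigma_c(x)\ge\beta\eta\,x^{1+\alpha}+\alpha\,(x\ln x-x+1).
$$

We consider three ranges.

- On $[0,1/2]$ the slack is $\Omega(\alpha)$. This range contributes $O(1/\alpha)=O(Q)$.
- On $[1/2,8]$ the slack is $\Omega(\beta+\alpha(x-1)^2)$. This range contributes $O(1/\sqrt{\alpha\beta})=O(Q)$.
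- On $[8,1/\theta_c]$, if nonempty, the slack is at least $x(\beta\eta+\frac\alpha2\ln x)\ge x\sqrt{2\alpha\beta\eta\ln x}$. This range contributes at most $2\sqrt\eta/\sqrt{2\alpha\beta\eta}=O(Q)$. ∎

### 4.3. The whole tree

*Algorithm* Slack. Every internal node runs the rule above. The probability of a leaf is the product of the $p_c$ along its path. Given a task $\ell$, compute a *charge* $\gamma_v$ for each node from the bottom up.

For a leaf $x$, set $\gamma_x=\ell(x)$. An internal node divides the vector of its children's charges into $N$ equal pieces, small enough for Lemma 6. It takes one step per piece, obtaining distributions $p^1,\dots,p^N$. Let $p^*$ be the one that minimizes $\sum_cp_c\gamma_c$. The node's charge is $\sum_cp_c^*\gamma_c$ plus the removal charges of the $N$ steps.

To carry out the task, a node first takes its steps up to $p^*$, with the distributions inside its children frozen. It then lets the children carry out the task, and finally takes its remaining steps. A leaf carries out the task by processing it. By the triangle inequality, skipping the intermediate distributions can only reduce the movement cost.

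**Lemma 8** *The expected cost of* Slack *is at most the sum of the root's charges, plus a constant depending only on the tree.*

**Proof:** Over the whole run, the probability under a node increases by at most 1 more than it decreases. Up to a constant, we may therefore count movement as $2w_u$ per unit of decrease at each node $u$.

Removing a unit from a child $c$ causes decreases at $c$ and its descendants. Their weighted sum is at most $w_c+w_c/2+\cdots\le2w_c$, so the removal charge pays for them. By induction on height, $\gamma_v$ pays for all processing and movement below $v$, per unit of probability at $v$. ∎

### 4.4. Comparison with the team

We add the inequalities of Lemma 6 over the nodes, with weights determined by the team. For a distribution $\rho$ with $\rho(x)\le1/m$, let $u_v=\rho(v)/\pi_v\in[0,K]$. Note that $\sum_c\theta_cu_c=u_v$.

The natural comparison vector at $v$ is $y_c=u_c/u_v$, but it may exceed $\kappa$ when $u_v$ is small. We therefore phase out nodes of low density. Define

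$$
a_v=\epsilon\left(1-\frac{\mathrm{depth}(v)}{2D}\right),\qquad
\omega_v=\pi_v^{1-\beta}\,\big(\sqrt{u_v}-a_v\big)_+^{\,2+2\alpha}.
$$

When $v$ is internal and $\omega_v>0$, define for each child $c$

$$
y_c=\frac{(u_c-a_c\sqrt{u_v})_+}{u_v-a_c\sqrt{u_v}} .
$$

**Lemma 9** *If $\omega_v>0$, then $y\in Z$, and $\omega_v\theta_cG_c(y_c)\le\omega_c$ for each child $c$.*

**Proof:** Write $s=\sqrt{u_v}$, and let $a$ be the common value of $a_c$ over the children. Since $\sum_c\theta_cu_c=u_v$, we have $\sum_c\theta_cy_c\ge1$. The denominator of $y_c$ is $s(s-a)\ge\frac\epsilon2\cdot\frac\epsilon{2D}$, so $y_c\le\kappa$.

For the second claim we may assume $y_c>0$, which implies $\sqrt{u_c}>a$. We have the identity

$$
(\sqrt{u_c}-a)^2-(s-a)^2y_c=\frac as\,(\sqrt{u_c}-s)^2\ge0 .
$$

As $a\le a_v<s$, it follows that $(s-a_v)^2y_c\le(\sqrt{u_c}-a)^2$. Raise this to the power $1+\alpha$ and multiply by $\pi_c^{1-\beta}$. ∎

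Our potential is

$$
\Psi=\sum_{v\ \mathrm{internal}}\omega_v\,\Phi_v(y,z),
$$

where each node uses its own $\Phi$, $y$ and $z$, and terms with $\omega_v=0$ are zero. It is bounded independently of the task sequence.

**Lemma 10** *If the team's distribution moves a transportation distance $\delta$ while the algorithm stands still, then $\Psi$ changes by at most $O(Q)\,\delta$.*

**Proof:** Put $\xi_c=\omega_v\theta_cy_c$, with $\xi_c=0$ when $\omega_v=0$. The term of $\Psi$ at $v$ is

$$
\omega_v\sum_c\theta_c\big[z_c\psi_c'(z_c)-\psi_c(z_c)\big]-\sum_c\psi_c'(z_c)\,\xi_c . \tag{4}
$$

Move $\rho$ along the straight line between its old and new values. We show that (4) changes at rate at most

$$
O(Q)\Big(w_v|d\rho(v)|+\sum_cw_c|d\rho(c)|\Big).
$$

At the root $u_v$ is constant, and the first term is absent. Summing this bound over $v$ and integrating proves the lemma.

By Lemmas 6 and 7, the coefficient of $\omega_v$ in (4) lies between 0 and $O(Q)\max_cw_c$. Also $|d\omega_v|\le2n^\beta K^\alpha|d\rho(v)|$. Since $w_c\le w_v$, this accounts for the first part of (4).

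For the second part, write $s=\sqrt{u_v}$ and

$$
\xi_c=\pi_v^{-\beta}\,\pi_c\,F(s)\,(u_c-a_cs)_+,\qquad F(s)=\frac{(s-a_v)^{2+2\alpha}}{s\,(s-a_c)}\quad(s>a_v),
$$

with $F(s)=0$ for $s\le a_v$. The function $F$ is continuous. For $s>a_v$ we have $F(s)\le2(s-a_v)/s\le2$, and logarithmic differentiation gives

$$
|F'(s)|\le\frac{3F(s)}{s-a_v}\le\frac6s .
$$

So the partial derivatives of $F(s)(u_c-a_cs)_+$ are bounded in absolute value by 2 with respect to $u_c$, and by $3u_c/u_v+1$ with respect to $u_v$. Since $\sum_c\pi_c(3u_c/u_v+1)=4\pi_v$ and $\pi_v^{-\beta}\le2$,

$$
\sum_cw_c|d\xi_c|\le4\sum_cw_c|d\rho(c)|+8w_v|d\rho(v)| .
$$

Lemma 7 now bounds the second part of (4). ∎

**Proof of Theorem 3:** In round $t$, first let the team move to $\rho_t$, and then let the algorithm handle the task.

At a node with $\omega_v>0$, sum Lemma 6 over its $N$ steps. By the choice of $p^*$, the left sides total at least $\gamma_v$. Multiplying by $\omega_v$ and applying Lemma 9 gives

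$$
\omega_v\gamma_v+\omega_v\,\Delta\Phi_v\le\sum_c\omega_c\gamma_c .
$$

When $\omega_v=0$ the left side is zero, and the inequality holds trivially. Summing over the internal nodes cancels all charges except those of the root and the leaves:

$$
\omega_{\mathrm{root}}\,\gamma_{\mathrm{root}}+\Delta\Psi\le\sum_x\omega_x\,\ell_t(x).
$$

At the root, $\omega_{\mathrm{root}}=(1-\epsilon)^{2+2\alpha}\ge(1-\epsilon)^3$. At a leaf, $\omega_x\le n^\beta K^\alpha\rho_t(x)\le e^{2\epsilon}\rho_t(x)$. Sum over the rounds, using Lemma 10 for the team's moves and the boundedness of $\Psi$:

$$
(1-\epsilon)^3\sum_t\gamma_{\mathrm{root}}\le e^{2\epsilon}S+O(Q)\,M+\text{constant}.
$$

Lemma 8 completes the proof. ∎

**Corollary 2** *Let $1\le m\le n$ and $r\ge1$. Against $m$-teams, every $n$-leaf HST admits an algorithm with $r$-unfair ratio*

$$
1+O\!\left(\frac{\sqrt{\log n\,\log(en/m)}}r\right),
$$

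*and every $n$-point metric admits one with $r$-unfair ratio*

$$
1+O\!\left(\frac{\log^{3/2}n\,\sqrt{\log(en/m)}}r\right).
$$

**Proof:** Write the coefficient of $M$ in Theorem 3 as $C/\epsilon$, and take $\epsilon=\min\{1/2,\,C/r\}$. If $r\ge2C$, the coefficient is $r$ and the ratio is $1+O(C/r)$. Otherwise the ratio is $O(1)+2C/r=O(C/r)$.

For an arbitrary metric, run Slack on a random HST from Section 2.2. This leaves $S$ unchanged and multiplies the expected value of $M$ by $O(\log n)$. Choose $\epsilon$ as before, with $C$ increased by this factor. ∎

On the uniform metric the dependence on $n$ does disappear, as one expects from paging with extra cache [17, 18]. Take $\epsilon=1/2$. There $D=1$ and $\beta\eta=\Omega(1)$, so $\sigma_c(x)=\Omega(x)$ for $x\ge1/2$. Lemma 7 then holds with $\ln(eK)$ in place of $Q$, and Slack has ratio $O(\log(en/m))$.

## 5. Summary

Table 1 collects the bounds.

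*Table 1.* Worst-case competitive ratios ($r=1$), for $m\le n/2$ and $n$ a power of two.

| metric | against one process (known) | against $m$-teams |
|---|---|---|
| uniform | $\Theta(\log n)$ | $O(\log(n/m))$ |
| HST | $\Theta(\log n)$ | $\Theta\big(\sqrt{\log n\,\log(n/m)}\big)$ (Th 1, Cor 2) |
| arbitrary | $\Theta(\log^2n)$ | $O\big(\log^{3/2}n\,\sqrt{\log(n/m)}\big)$ (Cor 2) |

The fine loss bounds of on-line learning carry over to HSTs, but its quantile bounds carry over only in part. Even a team that must occupy all but $\sqrt n$ of the states can beat every on-line algorithm by a factor $\Omega(\sqrt{\log n})$.

Two questions remain. For arbitrary metrics and teams of constant density, we have only placed the worst-case ratio between $\sqrt{\log n}$ and $\log^{3/2}n$. It is not clear that such teams lose the full logarithmic factor under a tree embedding. For the server problem, Theorem 2 is a lower bound only, and we do not know whether $\sqrt{\log h}$ is the right order when $k$ is much larger than $h$.
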